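# Choosing the Support Before the Labels in $k$-Submodular Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-Submodular Cover (kSC) problem one pays for the selected elements, while their labels are free. The known algorithms choose both together and guarantee at most half of the threshold $T$. We ask how many elements are needed if only the support has to be chosen, so that *some* labeling of it reaches $(1-\epsilon)T$. For $k=1$ the answer is at most about $\ln(1/\epsilon)$ times the optimal size. For monotone functions and every $k\ge2$, we prove that the best factor for efficient deterministic algorithms lies between $1/\epsilon-8$ and $1/\epsilon$. The upper bound comes from a parameter-free algorithm that orders the ground set. For every $B$ and every solution $\mathbf x$, the first $B$ elements have a labeling worth at least $B/(B+|\mathbf x|)$ times the value of $\mathbf x$. Randomization improves the leading constant, in expectation, to a number between $1/2$ and $0.68$. As a consequence, every deterministic $\rho$-approximation for unconstrained maximization yields a $(1/\epsilon,(1-\epsilon)\rho)$-bicriteria approximation for kSC.

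**Keywords:** $k$-Submodular Cover · Bicriteria approximation · Query complexity.

## 1 Introduction

A $k$-submodular function evaluates a selection of elements in which each selected element carries one of $k$ labels. Typical labels are advertising topics and sensor types [15]. Let $V$ be a ground set of size $n$, and let $(k+1)^V$ be the family of **$k$-sets**, that is, tuples $\mathbf x=(X_1,\dots,X_k)$ of disjoint subsets of $V$. The support of $\mathbf x$ is $supp(\mathbf x)=\bigcup_iX_i$, and its size is $|\mathbf x|=|supp(\mathbf x)|$.

Given a monotone $k$-submodular function $f$ and an attainable threshold $T>0$, the **kSC problem** [17,14] asks for a smallest $\mathbf x$ with $f(\mathbf x)\ge T$. We write $\mathsf{opt}$ for its size. The cost of a solution depends only on its support. This suggests studying
$$g(S)=\max\{f(\mathbf x): supp(\mathbf x)\subseteq S\}$$
and the following problem.

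**Definition 1 (Support selection).** Given a kSC instance and an integer $v$ with $\mathsf{opt}\le v\le n$, a *$(\beta,\epsilon)$-support algorithm* returns a set $S\subseteq V$ with $|S|\le\beta v$ and $g(S)\ge(1-\epsilon)T$. A randomized one must satisfy $\mathbb E|S|\le\beta v$ and $\mathbb E\min\{g(S),T\}\ge(1-\epsilon)T$.

The two applications in [14] show why this is useful. In **$k$-type product revenue cover**, a firm can enroll its customers now and decide later which product to offer to each. In **influence threshold with $k$ topics**, it can sign its influencers first and then run an expensive exact solver on that short list. In both cases it needs to know that the list contains a good solution.

The algorithms of Pham et al. [17], Wang et al. [19] and Nguyen et al. [14] guarantee at most $T/2$. An algorithm that must output labels cannot do much better: exceeding the fraction $k/(2k-1)$ by a constant takes exponentially many queries, whatever the size of the solution [4]. That bound says nothing about support selection, where $S=V$ attains $T$. Does a small support also have to lose a constant fraction of $T$?

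For the greedy algorithm it does. Take a coverage function with items $I_1,I_2,I_3$ of weights $1,1,\delta$. Element $e$ covers $I_1$ and $I_3$ with label 1, and covers $I_2$ with label 2. Element $e'$ covers $I_1$ with either label. Each of $N$ further elements covers a private item of weight $\delta/N$. For $T=2$ and small $\delta$ we have $\mathsf{opt}=2$. Greedy takes $(e,1)$ and then all $N$ further elements before $e'$, so its first $N+1$ elements have $g\le1+2\delta$. A tentative label has hidden a necessary element.

**Table 1.** Guarantees for monotone $f$, ignoring rounding. The lower bounds hold for every $k\ge2$ and all algorithms making $2^{o(n)}$ queries.

| Reference | Output | Size factor | Fraction of $T$ | Queries |
|---|---|---|---|---|
| Greedy, $k=1$ [13] | set | $\ln(1/\epsilon)$ | $1-\epsilon$ | $O(nv\ln(1/\epsilon))$ |
| Greedy [15] | labels | $1$ | $1/2$ | $O(nkv)$ |
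| FastSG [14] | labels | $O(\log(1/\delta))$ | $(1-\delta)/2$ | $\tilde O(nk)$ |
| Theorem 1, randomized | support | $1/\epsilon$ | $1-\epsilon$ | $nk$ |
| Theorem 2, deterministic | support | $1/\epsilon-1$ | $1-\epsilon$ | $O(nkv^2/\epsilon^2)$ |
| Theorem 3, randomized | support | $0.68/\epsilon$ | $1-\epsilon$ | $\tilde O(n^3k/\epsilon)$ |
| Theorem 4, deterministic | support | must be $\ge1/\epsilon-8$ | $1-\epsilon$ | $2^{o(n)}$ |
| Theorem 4, randomized | support | must be $\ge1/(2\epsilon)-8$ | $1-\epsilon$ | $2^{o(n)}$ |

**Our contribution.** We show that the constant loss comes entirely from the labels, and we determine the price of avoiding it in the support.

- **Staggered Greedy** deterministically orders $V$ so that its first $B$ elements $S_B$ satisfy $g(S_B)\ge\frac{B}{B+|\mathbf x|}f(\mathbf x)$ for all $B$ and $\mathbf x$. It uses none of $T$, $v$ and $\epsilon$, and its guarantee does not depend on $k$.
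- The resulting size factor is optimal for deterministic algorithms up to an *additive* constant. A second label thus makes the dependence on $\epsilon$ exponentially worse.
- Randomized algorithms are strictly better for small $\epsilon$, but by a factor of at most two as $\epsilon\to0$. We do not determine their exact constant.
- Labeling $S_B$ with an existing algorithm gives results for kSC itself. In polynomial time we reach $(1-\epsilon)\frac{k}{2k-1}T$ with at most $\mathsf{opt}/\epsilon$ elements. In time exponential only in $(\mathsf{opt}\log k)/\epsilon$ we reach $(1-\epsilon)T$.

To our knowledge, support selection for $k$-submodular functions has not been studied before.

**Additional Related Works.** Ward and Živný [20] characterized $k$-submodularity and analyzed greedy maximization. Iwata et al. [10] obtained the ratio $k/(2k-1)$ for unconstrained monotone maximization, Oshima [16] derandomized it, and Chen [4] proved it optimal. Li et al. [11] study kSC with a matroid constraint. Our Lemma 1 adapts the exchange argument of [20,15].

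Collecting a small set and then solving an unconstrained problem on it is the approach of Crawford [5] to non-monotone submodular cover, refined by Feldman and Kuhnle [7]. Ground-set pruning [12] and two-stage maximization [2] also select a reduced ground set, but for set functions with a constrained second stage. Sampling with probability inversely proportional to the gain, as in Algorithm 1, was used for deletion-robust coresets by Zhang et al. [21]. Maintaining an explicit distribution in place of a random solution goes back to Buchbinder and Feldman [3].

Our lower bounds use hidden labels and a reference run, as in [18,10,4]. They also borrow from consistent submodular maximization [6,8], where an unknown *future* element makes the chosen elements redundant. The quadratic profile in our randomized lower bound is of the kind used in [9,8]. In our problem nothing arrives later. The new step is to let two labels play the role of that future inside a single function that may be queried everywhere.

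**Organization.** Section 2 fixes notation. Section 3 gives the algorithms, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Preliminaries

**$k$-set notation.** We write $\mathbf x(e)=i$ if $e\in X_i$, and $\mathbf 0$ for the empty $k$-set. The relation $\mathbf x\sqsubseteq\mathbf x'$ means $X_i\subseteq X_i'$ for all $i$. For $e\notin supp(\mathbf x)$, the $k$-set $\mathbf x\sqcup(e,i)$ adds $e$ with label $i$. We put
$$\Delta_{(e,i)}f(\mathbf x)=f(\mathbf x\sqcup(e,i))-f(\mathbf x),\qquad y_e(\mathbf x)=\max_{i\in[k]}\Delta_{(e,i)}f(\mathbf x).$$
A label attaining the maximum is a *best label*. For a set function $h$ we write $h(e\mid X)=h(X\cup\{e\})-h(X)$. Also $z_+=\max\{z,0\}$, and the upright $\mathrm e$ is Euler's number.

**$k$-submodular functions.** A function $f$ is *monotone* if all its marginals are nonnegative. It is *orthant submodular* if $\Delta_{(e,i)}f(\mathbf x)\ge\Delta_{(e,i)}f(\mathbf x')$ whenever $\mathbf x\sqsubseteq\mathbf x'$ and $e\notin supp(\mathbf x')$. By [20], a monotone function is $k$-submodular if and only if it is orthant submodular. This is the only form of the definition that we use.

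Throughout, $f$ is monotone and $k$-submodular, $f(\mathbf 0)=0$, and $f$ is given by a value oracle. In particular, $y_e$ is nonincreasing with respect to $\sqsubseteq$. The truncation $\min\{f,T\}$ has the same properties, because its marginals are $\min\{\Delta_{(e,i)}f(\mathbf x),(T-f(\mathbf x))_+\}$. Truncating $f$ replaces $g$ by $\min\{g,T\}$.

**Bicriteria approximation.** An algorithm for kSC is a *$(\beta,\alpha)$-bicriteria approximation* if it returns a $k$-set $\mathbf s$ with $|\mathbf s|\le\beta\cdot\mathsf{opt}$ and $f(\mathbf s)\ge\alpha T$. We denote an optimal solution by $\mathbf o$.

## 3 Support Selection Algorithms

We start with a simple randomized algorithm that uses $v$. We then give the main algorithm, which needs neither $v$ nor randomness. Finally we improve the constant by randomization.

### 3.1 OnePass Algorithm

The idea is to select an element but give it a tentative label only with small probability. No single element can then hide much value in expectation.

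**Algorithm 1: OnePass** (input $f,T,v,\epsilon$)

1. Replace $f$ by $\min\{f,T\}$. Set $\tau\leftarrow\epsilon T/v$, $S\leftarrow\emptyset$ and $\mathbf s\leftarrow\mathbf 0$.
2. For each $e\in V$, compute $y\leftarrow y_e(\mathbf s)$. If $y>\tau$:
   - add $e$ to $S$;
   - with probability $\tau/y$, also add $e$ to $\mathbf s$ with a best label.
3. Return $S$.

The following notation serves all three algorithms.

- The *greedy labeling* of a sequence $\pi=(e_1,\dots,e_t)$ of distinct elements is $\mathbf s^t$. Here $\mathbf s^0=\mathbf 0$, and $\mathbf s^j$ adds $e_j$ to $\mathbf s^{j-1}$ with a best label.
- The *gain* of $e_j$ is $y_{e_j}(\mathbf s^{j-1})$. The gains sum to $f(\mathbf s^t)$.
- A *plan* is a pair $(\pi,S)$ in which the set $S$ contains all elements of $\pi$. Its *charges* are
$$\ell_e=\begin{cases}\text{the gain of }e,& e\in\pi,\\ 0,& e\in S\setminus\pi,\\ y_e(\mathbf s^t),& e\notin S.\end{cases}$$

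**Lemma 1.** For every plan $(\pi,S)$ and every $k$-set $\mathbf x$,
$$g(S)\ge f(\mathbf x)-\sum_{e\in supp(\mathbf x)}\ell_e .$$

*Proof.* Let $\mathbf x^j$ agree with $\mathbf s^j$ on $e_1,\dots,e_j$ and with $\mathbf x$ elsewhere. If $e_j\notin supp(\mathbf x)$, then $f(\mathbf x^j)\ge f(\mathbf x^{j-1})$ by monotonicity. Otherwise let $\mathbf x'$ be $\mathbf x^{j-1}$ with $e_j$ deleted. Then $\mathbf s^{j-1}\sqsubseteq\mathbf x'\sqsubseteq\mathbf x^j$, so
$$f(\mathbf x^{j-1})-f(\mathbf x^j)\le f(\mathbf x^{j-1})-f(\mathbf x')\le y_{e_j}(\mathbf s^{j-1})=\ell_{e_j}.$$
Now delete from $\mathbf x^t$, one at a time, the elements of $supp(\mathbf x)\setminus S$. Every intermediate $k$-set extends $\mathbf s^t$, so deleting $e$ loses at most $y_e(\mathbf s^t)=\ell_e$. The final $k$-set is supported in $S$. ∎

**Theorem 1.** OnePass is a randomized $(1/\epsilon,\epsilon)$-support algorithm making $nk$ queries.

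*Proof.* Let $\pi$ list the elements added to $\mathbf s$, and consider the plan $(\pi,S)$. Condition on the history before $e$ is examined. If $y\le\tau$, then $e\notin S$ and $\ell_e\le y\le\tau$. If $y>\tau$, then $e\in S$, and both $\ell_e$ and the increase of $f(\mathbf s)$ have expectation $(\tau/y)\,y=\tau$.

Hence $\mathbb E\ell_e\le\tau$ for all $e$, and $\tau\,\mathbb E|S|=\mathbb Ef(\mathbf s)\le T$. The latter gives $\mathbb E|S|\le v/\epsilon$. Lemma 1 with $\mathbf x=\mathbf o$ gives $\mathbb E\min\{g(S),T\}\ge T-\tau v=(1-\epsilon)T$. Each element takes $k$ queries. ∎

### 3.2 Staggered Greedy Algorithm

For labeled solutions, one can dispense with $v$ by trying several values and comparing the results [14]. That does not work here, because we cannot evaluate $g$. Indeed, Proposition 1 shows that without $v$ an efficient deterministic algorithm cannot know how many elements to take. We therefore compute one ordering that serves all values of $v$.

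The algorithm starts a new tentative solution $\mathbf s_j$ in each iteration $j$. It raises the weight $\lambda_j$ of this solution until some unselected element has total weighted marginal exactly 1. That element is selected and added to every tentative solution.

**Algorithm 2: Staggered Greedy** (input $f$)

1. Set $V^+\leftarrow\{e:y_e(\mathbf 0)>0\}$ and $S_0\leftarrow\emptyset$.
2. For $j=1,\dots,|V^+|$:
   - Set $\mathbf s_j\leftarrow\mathbf 0$.
   - For each $e\in V^+\setminus S_{j-1}$, set $d_e\leftarrow\bigl(1-\sum_{i<j}\lambda_i\,y_e(\mathbf s_i)\bigr)/y_e(\mathbf 0)$.
   - Let $e_j$ minimize $d_e$. Set $\lambda_j\leftarrow d_{e_j}$ and $S_j\leftarrow S_{j-1}\cup\{e_j\}$.
   - For each $i\le j$, add $e_j$ to $\mathbf s_i$ with a best label for $\mathbf s_i$.
3. Return $e_1,e_2,\dots$, followed by $V\setminus V^+$ in any order.

We write $S_B$ for the first $B$ elements of this ordering, with $S_B=V$ for $B>n$.

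**Lemma 2.** We have $\lambda_1>0$ and $\lambda_j\ge0$ for all $j$. Moreover:

(a) the gains of $e_j$ in $\mathbf s_1,\dots,\mathbf s_j$, weighted by $\lambda_1,\dots,\lambda_j$, sum to exactly 1;

(b) after iteration $j$, every $e\notin S_j$ satisfies $\sum_{i\le j}\lambda_iy_e(\mathbf s_i)\le1$.

*Proof.* Elements outside $V^+$ have zero marginals everywhere, so they satisfy (b). We use induction on $j$. By (b) for $j-1$, all $d_e$ are nonnegative, and for $j=1$ they are positive. Just before $e_j$ is added, the choice of $\lambda_j$ gives $\sum_{i\le j}\lambda_iy_e(\mathbf s_i)\le1$ for every $e\in V^+\setminus S_{j-1}$, with equality for $e_j$. The equality is (a). Adding $e_j$ does not increase any marginal, which gives (b). ∎

**Theorem 2.** Staggered Greedy finds $S_B$ with $O(nkB^2)$ queries. For every $B\ge1$ and every $k$-set $\mathbf x$,
$$g(S_B)\ge\frac{B}{B+|\mathbf x|}\,f(\mathbf x).$$
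In particular, $B=\lceil(1/\epsilon-1)v\rceil\le v/\epsilon$ gives a deterministic $(1/\epsilon,\epsilon)$-support algorithm.

*Proof.* Iteration $j$ makes $O(nkj)$ queries. If $B\ge|V^+|$, then $g(S_B)=\max f$ and we are done. Otherwise consider the state after iteration $B$, and let $\Lambda=\sum_{i\le B}\lambda_i>0$.

Each $\mathbf s_i$ is supported in $S_B$. Summing Lemma 2(a) over $j\le B$ gives
$$\Lambda\,g(S_B)\ge\sum_{i\le B}\lambda_if(\mathbf s_i)=B.\tag{1}$$

The $k$-set $\mathbf s_i$ is the greedy labeling of $\pi_i=(e_i,\dots,e_B)$. Let $\ell^i_e$ be the charges of the plan $(\pi_i,S_B)$. We claim that $\sum_i\lambda_i\ell^i_e\le1$ for every $e$. For $e\notin S_B$ this is Lemma 2(b). For $e=e_j$, the plans with $i\le j$ contribute exactly 1 by Lemma 2(a), and the plans with $i>j$ charge nothing.

Apply Lemma 1 to each plan and average with weights $\lambda_i/\Lambda$. Together with (1), this yields
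$$f(\mathbf x)\le g(S_B)+\frac{|\mathbf x|}{\Lambda}\le g(S_B)\Bigl(1+\frac{|\mathbf x|}{B}\Bigr).$$
For the last assertion take $\mathbf x=\mathbf o$, and note that $B/(B+v)\ge1-\epsilon$. ∎

The algorithm also handles positive costs $c(e)$. If the 1 in the definition of $d_e$ is replaced by $c(e)$, the same proof gives $g(S_B)\ge\frac{c(S_B)}{c(S_B)+c(supp(\mathbf x))}f(\mathbf x)$.

**Corollary 1.** Let $\mathcal U$ be a deterministic algorithm that, given $S$, returns a $k$-set supported in $S$ of value at least $\rho\,g(S)$. Then kSC has a $(1/\epsilon,(1-\epsilon)\rho)$-bicriteria approximation that does not need to know $\mathsf{opt}$. It makes $O(nk\,\mathsf{opt}^2/\epsilon^2)$ queries, and calls $\mathcal U$ at most $\mathsf{opt}/\epsilon$ times on sets of size at most $\mathsf{opt}/\epsilon$.

*Proof.* Run $\mathcal U$ on $S_1,S_2,\dots$ until its output has value at least $(1-\epsilon)\rho T$. By Theorem 2 this happens no later than $B=\lceil(1/\epsilon-1)\mathsf{opt}\rceil$. ∎

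Oshima's polynomial-time algorithm [16] has $\rho=k/(2k-1)$, so the resulting fraction exceeds $1/2$ when $\epsilon<1/(2k)$. Exhaustive search has $\rho=1$. It gives a $(1/\epsilon,1-\epsilon)$-bicriteria approximation with $O((k+1)^{\mathsf{opt}/\epsilon})$ additional queries.

### 3.3 A Smaller Support by Randomization

The previous algorithms keep every average charge small by always selecting an element whose marginal is too large. It can be cheaper to select such an element only some of the time. We first optimize against given prices for the charges, and then balance the prices. Put $\kappa=\mathrm e/4<0.6796$.

**Lemma 3.** Suppose $f\le T$. Given $A>0$ and prices $w_e>0$, one can find with $O(n^2k)$ queries a plan $(\pi,S)$ such that
$$|S|+\sum_ew_e\ell_e\le AT+\frac{\kappa}{A}\sum_ew_e.\tag{2}$$

*Proof.* Define $\phi(x)=\ln\frac1{1-x}$ for $0\le x\le1-1/\mathrm e$, and $\phi(x)=1$ for larger $x$. Its integral is
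$$\Phi(x)=\int_0^x\phi=\begin{cases}x-(1-x)\phi(x),&x\le1-1/\mathrm e,\\ x-1/\mathrm e,&x\ge1-1/\mathrm e.\end{cases}$$
We have $\Phi(x)\le\kappa x^2$. On the second range the difference is $\kappa(x-2/\mathrm e)^2\ge0$. On the first range $\Phi(x)/x^2=\sum_{j\ge1}\frac{x^{j-1}}{j(j+1)}$ is increasing, so the bound follows from its value at the right endpoint.

Let $a_e=A/w_e$. The *priority* of $e$ with respect to $\mathbf s$ is
$$\min\Bigl\{1,\ a_e\bigl(1-\exp(-\min\{1,w_ey_e(\mathbf s)\})\bigr)\Bigr\}.$$
Starting from $\mathbf s=\mathbf 0$, order all of $V$ by repeatedly adding an element of highest priority with a best label. Let $z_e$ be the priority of $e$ when it is added, and let $\xi_e$ be $w_e$ times its gain. Priorities do not increase as $\mathbf s$ grows, so $z_e$ is nonincreasing along the order.

For $z\in(0,1)$, let $\pi_z$ be the prefix of elements with $z_e\ge z$, and let $\mathbf s_z$ be its greedy labeling. Let $S^z$ consist of $\pi_z$ and all other $e$ with $w_ey_e(\mathbf s_z)\ge1$. We bound the contribution of $e$ to the left side of (2) for the plan $(\pi_z,S^z)$.

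- If $z\le z_e$, it is $1+\xi_e$.
- If $z>z_e$, it is $\min\{1,w_ey_e(\mathbf s_z)\}$. The priority of $e$ with respect to $\mathbf s_z$ is at most that of the next element in the order, which is below $z$. So the contribution is at most $\phi(z/a_e)$.

Put $x=z_e/a_e$. By the definition of priority, $x\le1-1/\mathrm e$ and $\phi(x)\le\xi_e$. For uniformly random $z$, the expected contribution of $e$ is therefore at most
$$a_ex(1+\xi_e)+a_e\bigl(\Phi(1/a_e)-\Phi(x)\bigr)=a_e\bigl(x\xi_e+(1-x)\phi(x)\bigr)+a_e\Phi(1/a_e)\le a_e\xi_e+\frac{\kappa}{a_e}.$$
Here $a_e\xi_e$ is $A$ times the gain of $e$, and the gains sum to at most $T$. Thus (2) holds on average over $z$. There are at most $n+1$ distinct plans, all computable from the queries already made, and we return the best one. ∎

**Theorem 3.** For every $\gamma\in(0,1]$ there is a randomized $\bigl((1+\gamma)^2\kappa/\epsilon,\ \epsilon\bigr)$-support algorithm making $O(n^3k\log n/(\epsilon\gamma^2))$ queries.

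*Proof.* Truncate $f$ at $T$, and set
$$\tau=\frac{\epsilon T}{(1+\gamma)v},\qquad A=\frac\kappa\tau,\qquad M=AT=\frac{(1+\gamma)\kappa v}{\epsilon}.$$
For a plan, define $\mu_0=|S|/M$ and $\mu_e=\ell_e/\tau$ for $e\in V$. These $n+1$ numbers lie in $[0,W]$, where $W=2n/\epsilon$. Given positive weights $\omega_0$ and $\omega_e$, apply Lemma 3 with $w_e=\omega_eM/(\omega_0\tau)$. Multiplying (2) by $\omega_0/M$ shows that the resulting plan has $\sum_i\omega_i\mu_i\le\sum_i\omega_i$.

We now use multiplicative weights [1]. Start with all $\omega_i=1$, and repeat the following $N=\lceil4W\ln(n+1)/\gamma^2\rceil$ times: compute such a plan, then multiply each $\omega_i$ by $1+\gamma\mu_i/W$. Return the set $S$ of a uniformly random round.

In each round the total weight grows by a factor of at most $1+\gamma/W$, while $\omega_i$ grows by a factor of at least $(1+\gamma)^{\mu_i/W}$. So the average $\bar\mu_i$ over the rounds satisfies $(1+\gamma)^{N\bar\mu_i/W}\le(n+1)\mathrm e^{\gamma N/W}$. Hence
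$$\bar\mu_i\le\frac{\gamma+\gamma^2/4}{\ln(1+\gamma)}\le1+\gamma .$$
The last step follows by integrating $\ln(1+s)\ge s/2$ over $[0,\gamma]$. Thus $\mathbb E|S|\le(1+\gamma)M$ and $\mathbb E\ell_e\le\epsilon T/v$ for every $e$. Lemma 1 with $\mathbf x=\mathbf o$ completes the proof. ∎

Taking $\gamma=10^{-4}$ gives the factor $0.68/\epsilon$ in Table 1.

## 4 Lower Bounds

We build a function with a small set of *key* elements. Under almost every labeling of the key, the other elements are interchangeable. Under one secret labeling, a particular subset of them earns a bonus.

### 4.1 Hiding a Submodular Function Behind Two Labels

Fix $k\ge2$ and $\eta\in(0,1)$, and put $\theta=(1-\eta)^2$. Split $V$ into a key $K$ of size $m$ and a remainder $D$. Let $h,b:2^D\to\mathbb R_+$ be monotone submodular functions with
$$h(\emptyset)=0,\qquad b\le1,\qquad b(e\mid X)\le h(e\mid X)\quad\text{for all }X\subseteq D,\ e\in D\setminus X.\tag{3}$$
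Put $H=h(D)$, and let $\sigma\in\{1,2\}^K$ be the secret.

In a $k$-set $\mathbf x$, call a labeled element $e\in K$ *right* if $\min\{\mathbf x(e),2\}=\sigma(e)$, and *wrong* otherwise. Let $um$ and $tm$ be the numbers of right and wrong elements. Put $a=u+t$ and $X=supp(\mathbf x)\cap D$. Define
$$P(a)=6a-4a\ln a,\qquad\psi(u,t)=\frac{(u-t-\eta)_+^2}{u},$$
with $P(0)=0$ and $\psi(0,t)=0$. Finally, let
$$f_{\sigma,b}(\mathbf x)=(1-a)h(X)+aH+P(a)+\psi(u,t)\,b(X).\tag{4}$$

**Lemma 4.** The function $f_{\sigma,b}$ is monotone and $k$-submodular, and vanishes at $\mathbf 0$. For every $S\subseteq V$,
$$g(S)\le H+6+\theta\,b(S\cap D).\tag{5}$$
If $b(D)=1$ and $T=H+6+\theta$, then $\mathsf{opt}=m+\min\{|X|:b(X)=1\}$.

*Proof.* Let $F(u,t,X)$ be the right side of (4), for real $u,t\ge0$ with $u+t\le1$. Put $p=(u-t-\eta)_+/u\in[0,1)$, with $p=0$ when $u=0$. The function $\psi$ has continuous partial derivatives
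$$\psi_u=2p-p^2\in[0,1],\qquad\psi_t=-2p\in[-2,0].$$
Its second derivatives vanish where $u-t<\eta$. Where $u-t>\eta$, they are
$$\psi_{uu}=\frac{2(1-p)^2}{u},\qquad\psi_{ut}=-\frac{2(1-p)}{u},\qquad\psi_{tt}=\frac2u .$$
In that region $u>a/2$, so all three are at most $4/a$. Also $P'(a)=2-4\ln a\ge2$ and $P''(a)=-4/a$ for $0<a\le1$.

*Elements of $D$.* With any label, the marginal of $e\in D\setminus X$ is
$$(1-a)\,h(e\mid X)+\psi(u,t)\,b(e\mid X).\tag{6}$$
This is nonnegative and nonincreasing in $X$. Its derivatives in $u$ and $t$ are at most $-h(e\mid X)+b(e\mid X)\le0$, so it is also nonincreasing in $u$ and $t$.

*Elements of $K$.* The marginal of a key element is the integral of $F_u$ or $F_t$ over a segment of length $1/m$, according to whether its label is right or wrong. The singularity of $P'$ at $0$ is integrable. For $z\in\{u,t\}$,
$$F_z=H-h(X)+P'(a)+\psi_z\,b(X)\ge0+2-2=0 .$$
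Since $P''=-4/a$ and $0\le b\le1$, the bounds on the second derivatives of $\psi$ show that $F_z$ is nonincreasing in $u$ and $t$. Adding $e$ to $X$ changes $F_z$ by the $z$-derivative of (6), so $F_z$ is also nonincreasing in $X$.

This proves monotonicity and orthant submodularity. Clearly $f_{\sigma,b}(\mathbf 0)=0$.

For (5), note that $(1-a)h(X)+aH\le H$, that $P(a)\le P(1)=6$, and that $\psi\le\psi(1,0)=\theta$. Reaching $T$ requires $P(a)=6$ and $b(X)=1$. As $P$ is strictly increasing, it therefore requires all of $K$. Conversely, labeling $K$ by $\sigma$ and adding any $X$ with $b(X)=1$ gives exactly $T$. ∎

Let $f_0$ denote (4) with $b\equiv0$. It does not depend on $\sigma$. Consider an algorithm that makes at most $Q$ queries on valid inputs. Its *reference run* answers all queries with $f_0$, and is aborted, with output $\emptyset$, if it attempts more than $Q$ of them. Let $S_{\rm ref}$ be the output of this run. Choose $\sigma$ uniformly at random, and let $\mathcal E$ be the event that $\psi=0$ at every query answered in the reference run.

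**Lemma 5.** We have $\Pr[\mathcal E]\ge1-Q\,\mathrm e^{-\eta^2m/2}$. On $\mathcal E$, the algorithm returns $S_{\rm ref}$ on every valid input $f_{\sigma,b}$ with the same $h$, the same other inputs and the same random bits.

*Proof.* Given the random bits, the reference queries do not depend on $\sigma$. For each of them, $m(u-t)$ is a sum of at most $m$ independent uniform signs. By Hoeffding's inequality, it exceeds $\eta m$ with probability at most $\mathrm e^{-\eta^2m/2}$. A union bound gives the first claim. On $\mathcal E$, the functions $f_{\sigma,b}$ and $f_0$ agree on all these queries, so the two runs coincide by induction. ∎

### 4.2 The Size of the Support

**Theorem 4.** Fix $k\ge2$, $\epsilon\in(0,1)$ and $\beta>0$. Suppose that a $(\beta,\epsilon)$-support algorithm makes at most $2^{o(n)}$ queries on every run. Then
$$\beta\ge\frac1\epsilon-8\ \text{ if it is deterministic},\qquad\beta\ge\frac1{2\epsilon}-8\ \text{ if it is randomized}.$$
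Both bounds hold even if the algorithm is promised that $v=\mathsf{opt}$.

*Proof.* Fix a small $\eta$ and let $r$ be a large integer. Set $m=\lceil\eta r\rceil$, $v=m+r$ and $T=H+6+\theta$. In both cases the bonus $b_O$ will depend on a set $O\subseteq D$ of size $r$, while $h$ will not. The smallest $X$ with $b_O(X)=1$ will have size $r$, so $v=\mathsf{opt}$ by Lemma 4. We will have $n=O(r)$, so Lemma 5 gives $\Pr[\mathcal E]\ge1-\eta$ for large $r$.

*Deterministic algorithms.* Take
$$|D|=\lfloor\beta v\rfloor+r,\qquad h(X)=|X|/r,\qquad b_O(X)=|X\cap O|/r .$$
These satisfy (3), and $T\le\beta v/r+8$. Fix $\sigma$ for which $\mathcal E$ holds. The algorithm returns $S_{\rm ref}$ for every $O$, so $|S_{\rm ref}|\le\beta v$. We can therefore choose $O$ disjoint from $S_{\rm ref}$. By (5), $g(S_{\rm ref})\le T-\theta$, and hence
$$\theta\le\epsilon T\le\epsilon\,(\beta v/r+8).$$
Letting $r\to\infty$ and then $\eta\to0$ gives $1\le\epsilon(\beta+8)$.

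*Randomized algorithms.* Take $L=\lceil r/\epsilon\rceil$, $|D|=\lceil L/\eta\rceil$ and $q(j)=(1-j/L)_+$. Define
$$h(X)=\sum_{j=1}^{\min\{|X|,L\}}\Bigl(\frac1L+\frac{q(j)}r\Bigr),\qquad b_O(X)=1-\Bigl(1-\frac{|X\cap O|}r\Bigr)q(|X|).$$
For $j=|X|<L$ and $e\in D\setminus X$,
$$b_O(e\mid X)=\frac1L\Bigl(1-\frac{|X\cap O|}r\Bigr)+\mathbb 1[e\in O]\,\frac{q(j+1)}r\ \le\ \frac1L+\frac{q(j+1)}r=h(e\mid X).$$
For $|X|\ge L$ both marginals are zero. Both are nonnegative and nonincreasing in $X$, so $h$ and $b_O$ are monotone submodular and satisfy (3). We have $b_O(X)=1$ exactly when $O\subseteq X$ or $|X|\ge L$, and $L\ge r$. Moreover $H=1+(L-1)/(2r)$, so $T\le1/(2\epsilon)+8$.

By (5) and the inequality $(1-x)(1-x')_+\ge1-x-x'$ for $x\in[0,1]$ and $x'\ge0$, every $S$ satisfies
$$T-g(S)\ge\theta\Bigl(1-\frac{|S\cap O|}r-\frac{|S|}L\Bigr)_+.\tag{7}$$

Choose $O$ uniformly at random, independently of $\sigma$ and the random bits. It is then independent of $(\mathcal E,S_{\rm ref})$. Conditioned on these, the expectation of $|S_{\rm ref}\cap O|/r$ is at most $|S_{\rm ref}|/|D|\le\eta|S_{\rm ref}|/L$. On $\mathcal E$ the output $S$ equals $S_{\rm ref}$, so $\mathbb E[\mathbb 1_{\mathcal E}|S_{\rm ref}|]\le\mathbb E|S|\le\beta v$. Taking expectations in (7) gives
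$$\frac12+8\epsilon\ge\epsilon T\ge\mathbb E[T-g(S)]\ge\theta\Bigl(1-\eta-(1+\eta)\frac{\beta v}L\Bigr).$$
As $r\to\infty$ and then $\eta\to0$, the right side tends to $1-\beta\epsilon$. This gives $\beta\ge1/(2\epsilon)-8$. ∎

The randomized bound also holds if the algorithm only achieves $|S|\le\beta v$ and $g(S)\ge(1-\epsilon)T$ together with probability $1/2$. By Markov's inequality, the probability that $\mathcal E$ holds, $|S|\le\beta v$ and $|S\cap O|>\sqrt\eta\,r$ is $O(\sqrt\eta)$. So for small $\eta$ some successful run has $|S\cap O|\le\sqrt\eta\,r$, and (7) gives the same limit.

For $\epsilon<0.04$ we have $0.68/\epsilon<1/\epsilon-8$. In that range, Theorems 3 and 4 separate deterministic guarantees from guarantees in expectation.

The same construction shows that Definition 1 needs both the input $v$ and the slack $\epsilon$.

**Proposition 1.** Fix $k\ge2$ and a deterministic algorithm making polynomially many queries. In each of the following cases, there are instances with $\mathsf{opt}=O(\log n)$ on which it returns $\Omega(n)$ elements.

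(a) It is not given $v$, and it guarantees $g(S)\ge(1-\epsilon)T$ for a fixed $\epsilon<1/25$.

(b) It is given $v=\mathsf{opt}$, and it guarantees $g(S)\ge T$.

*Proof.* Take $\eta=1/2$, so $\theta=1/4$. Choose $m=O(\log n)$ with $Q\mathrm e^{-m/8}<1$. By Lemma 5 we can fix $\sigma$ for which $\mathcal E$ holds.

(a) Let $h\equiv0$ and $T=25/4$. Add the modular term $|X|/(4|D|)$ to (4) and to $f_0$, which does not affect Lemma 5. The instance with $b\equiv0$ is feasible, and on it the guarantee forces $|S_{\rm ref}\cap D|\ge(1-25\epsilon)|D|$. The instance with $b\equiv1$ has $\mathsf{opt}\le m$ and produces the same output.

(b) Let $h(X)=|X|$, $T=H+6+\theta$ and $b(X)=\mathbb 1[d\in X]$ for some $d\in D$. Then $\mathsf{opt}=m+1$. By (5) the output must contain $d$. It is the same for every $d$, so it contains $D$. ∎

## 5 Conclusions

In monotone $k$-submodular cover, the elements can be chosen almost without loss even though their labels cannot. A single greedy ordering contains a $(1-\epsilon)$-cover among its first $\mathsf{opt}/\epsilon$ elements, for all thresholds and all $\epsilon$. No efficient deterministic algorithm improves this factor by more than an additive 8.

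Three questions remain. What is the leading constant for randomized algorithms, which we place in $[1/2,\mathrm e/4]$? Can a constant below 1 be achieved when the size bound must hold on every run? Does the factor $1/\epsilon$ remain necessary for explicitly given objectives, such as coverage functions?
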